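\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,hyperref}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\N{\mathcal{N}}
\def\T{\mathcal{T}}
\def\V{\mathcal{V}}
\def\NP{\mathsf{NP}}
\def\RP{\mathsf{RP}}
\newcommand{\lin}[1]{\|#1\|_{\mathrm{line}}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Computational Threshold for Robust Matrix Decomposition}
\author{Claude}
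\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An observed $n \times n$ matrix is the sum of a rank-$r$ matrix of coherence
$\mu$ and a matrix of outliers in arbitrary positions.
Convex programming is known to separate the two when the fraction of outliers
in each row and column is at most $c/(\mu r)$, a factor of $r$ less than for
randomly placed outliers.
We show that this loss is forced by computational complexity, and we find the
exact threshold.
Below the fraction $1/(4\mu r)$, a semidefinite program recovers every
instance.
Above it, recovery is NP-hard under randomized reductions, even for matrices
that could be recovered from a fraction $r^{-\epsilon}$ of outliers given
unlimited time.
The same construction shows that it is NP-hard to tell whether the rank of a
matrix can be lowered to $r$ by changing its diagonal, or only by changing
$n^{2-\epsilon}$ entries.
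Thus matrix rigidity over the reals is hard to approximate within a factor
$n^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

This paper concerns the number of outliers that an efficient algorithm can
remove from a low-rank matrix.
The input is a matrix
\[ Y \ = \ S + L , \]
where $L$ has rank $r$ and $S$ has few non-zero entries in each row and
column.
The positions and values of these entries are arbitrary, and the task is to
find $L$.
The problem arises in principal component analysis with gross errors, in
factor analysis, and in graphical models with hidden variables.

\citet{HKZ10} proved that $\ell_1$ and trace norm minimization succeeds when
the singular vectors of $L$ are incoherent and the fraction of outliers in
each row and column is of order $1/r$.
For randomly placed outliers, a constant fraction can be
corrected~\citep{CLMW11}.
\citeauthor{HKZ10} asked whether other deterministic conditions could reduce
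this gap of a factor $r$.

The usual explanation of the gap is ambiguity.
If $L$ is block diagonal with $r$ blocks, then a fraction $1/r$ of outliers
can overwrite it completely.
But such matrices are very special, and this explanation says nothing about
instances in which $L$ is determined by $Y$.
It is natural to hope that an efficient algorithm can do much better whenever
the decomposition is unique by a wide margin.

We show that it cannot, unless $\NP = \RP$.
For matrices of coherence $\mu$ there is a sharp transition at the fraction
\[ \frac{1}{4\mu r} . \]
Below it, one convex program solves all instances.
Above it, the problem is NP-hard, even if the decomposition would still be
unique with $r^{1-\epsilon}$ times as many outliers.
So the guarantee of \citeauthor{HKZ10} is within a constant factor of the best
worst-case guarantee of any efficient algorithm on these instances, and it
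falls short of what is identifiable by nearly the full factor $r$.

The hardness proof does not use probabilistically checkable proofs.
We encode a formula as the problem of choosing the diagonal of a small matrix
$M$ so as to minimize its rank.
We then conjugate $M \otimes I$ by a random block diagonal matrix.
Changes to the diagonal of $M$ commute with the conjugation, so they still
cost one entry per row.
The main step is to prove that no other change helps unless it is almost
dense.

\subsection{Related work}

Deterministic recovery guarantees begin with~\citet{CSPW11}.
The order $1/(\mu r)$ was reached by~\citet{HKZ10} and~\citet{CJSC13} with
convex programs, and by~\citet{NNSAJ14} with alternating projections.
When $S$ is known to be diagonal and $L$ is positive semidefinite,
\citet{SCPW12} showed that trace minimization succeeds if all leverage scores
are below $1/2$, and that this constant is sharp for that program.
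Our algorithm is a sum-of-squares relaxation~\citep{L01}.
It follows the method of~\citet{HL18} and~\citet{KSS18} for turning a proof of
identifiability into an estimator.
Its role here is to show that the constant in our hardness result is exact.

Several hardness results are known.
\citet{GV18} proved that exact $\ell_0$ and $\ell_1$ low-rank approximation
are NP-hard, and \citet{TVZ22} did the same for decomposition into a diagonal
and a low-rank positive semidefinite matrix.
\citet{HMRW14} derived hardness of completing incoherent matrices from a
coloring conjecture.
\citet{C15} showed, assuming the planted clique conjecture, that a constant
fraction of random outliers cannot be corrected under standard incoherence
alone when the rank is well above $\sqrt n$.
For the different model in which whole data points are outliers,
\citet{HM13} identified a computational threshold under the small set
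expansion hypothesis.
These results do not locate the threshold for entrywise outliers.

The number of entries that must be changed to lower the rank to $r$ is the
\emph{rigidity} of a matrix~\citep{V77}.
\citet{CFG24} proved that over the reals it is NP-hard to approximate within
a factor $\Omega(\log n)$, and \citet{A03} obtained hardness over
$\mathbb{F}_2$ from an average-case conjecture.
We know of no earlier NP-hardness result with a polynomial factor over the
reals.

Our proof borrows several ideas.
Random conjugation resembles the randomization of matrix products
by~\citet{K88}.
Dimension counting for rigidity goes back to~\citet{V77}, and was made
effective by~\citet{KLPS14}.
Lemma~\ref{lemma:tangent} is a classical fact about spaces of matrices of
bounded rank~\citep{F62}.
The argument for low-rank perturbations in Lemma~\ref{lemma:local} is similar
to one that \citet{KP22} use for products of random codes.

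\subsection{Outline}

Section~\ref{section:results} states the results, and
Section~\ref{section:prelim} collects tools.
Section~\ref{section:conj} analyzes random conjugation.
The hardness results are proved in Section~\ref{section:hard}, and the
recovery guarantee in Section~\ref{section:convex}.

\section{Main results} \label{section:results}

Let $Y = S + L \in \R^{m \times n}$ with $\rank(L) = r$.
Suppose $S$ has at most $m_0$ non-zero entries in each column and at most
$n_0$ in each row.
Let $U$ and $V$ be orthonormal bases of the column and row spaces of $L$, and
suppose that the diagonal entries of $UU^\top$ and $VV^\top$ (the
\emph{leverage scores}) are at most $\beta_U$ and $\beta_V$, respectively.
We write $\lin{X}$ for the largest number of non-zero entries in a row or
column of $X$.

\subsection{Optimization formulations}

With unlimited time, one would solve
\begin{equation} \label{eq:ideal}
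\min \ \lin{Y - X} \quad \text{s.t.} \quad \rank(X) \leq r .
\end{equation}
Our efficient formulation starts from a polynomial system.
Its variables are a candidate $X \in \R^{m \times n}$, an outlier indicator
$W \in \R^{m \times n}$, and a symmetric matrix $P \in \R^{m \times m}$:
\begin{equation} \label{eq:system}
\begin{gathered}
P^2 = P, \qquad PX = X, \qquad W_{ij}^2 = W_{ij}, \qquad
(1 - W_{ij})(X_{ij} - Y_{ij}) = 0, \\
P_{ii} \leq \beta_U, \qquad
\textstyle\sum_i W_{ij} \leq m_0, \qquad \sum_j W_{ij} \leq n_0 .
\end{gathered}
\end{equation}
The convex formulation asks for a linear functional $\E$ on the polynomials of
degree at most six in these variables, such that
\begin{equation} \label{eq:sdp}
\E(1) = 1, \qquad \E(f^2) \geq 0, \qquad \E(g f^2) \geq 0, \qquad \E(h f) = 0 .
\end{equation}
Here $g \geq 0$ and $h = 0$ range over the constraints in~\eqref{eq:system},
and $f$ ranges over all polynomials for which the argument of $\E$ has degree
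at most six.
This is a semidefinite program of polynomial size.
The estimate of $L$ is $\E(X)$.

\subsection{Identifiability conditions}

We use two parameters.
The first compares the sparsity of $S$ with the coherence of $L$:
\[ \tau \ := \ m_0 \beta_U + n_0 \beta_V . \]
It is equivalent to the product $\alpha(\rho)\beta(\rho)$ of~\citet{HKZ10}.
Indeed, when our four bounds are tight, their definitions give
\begin{equation} \label{eq:hkz}
\inf_{\rho > 0} \alpha(\rho)\beta(\rho)
\ = \ \tau + \sqrt{m_0 \beta_U \cdot n_0 \beta_V}
\ \in \ [\tau, \ 3\tau/2] .
\end{equation}
They show that if this quantity is below $1$, then no non-zero matrix
supported on $\supp(S)$ is tangent at $L$ to the set of rank-$r$ matrices.
Their conditions for recovery imply that it is below $1/2$.

The second parameter is the \emph{separation} of $L$ from all other matrices
of at most the same rank:
\[
\sep(L) \ := \ \min\{ \lin{L' - L} : L' \neq L, \ \rank(L') \leq \rank(L) \} .
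\]
The competitors $L'$ need not be incoherent or bounded.
By the triangle inequality, $L$ is the unique solution of~\eqref{eq:ideal} for
every $S$ with $\lin{S} < \sep(L)/2$.

\subsection{Recovery guarantees and their limits}

Our first result is that efficient recovery is always possible when
$\tau < 1/2$.

\begin{theorem} \label{theorem:recovery}
If $\tau < 1/2$, then~\eqref{eq:sdp} is feasible, and every feasible $\E$
satisfies $\E(X) = L$.
Given rational data and a bound $b \geq 1$ on the absolute values of the
entries of $Y$ and $L$, the matrix $L$ can be computed to accuracy $\delta$ in
time polynomial in the input length, $\log(1/\delta)$, and
$\log(1/(1-2\tau))$.
\end{theorem}

Our main result is that the constant $1/2$ cannot be raised, even for matrices
with nearly the largest possible separation.

\begin{theorem} \label{theorem:hard}
Fix $\epsilon \in (0,1/10]$.
Consider rational $n \times n$ instances $Y = S + L$, with the entries of $Y$
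and $L$ in $[-2,2]$ and $r := \rank(L) \leq n^\epsilon$, that satisfy
\begin{align}
\lin{S} & \ \leq \ (1+\epsilon) \cdot \frac{n}{4r} , \label{eq:sparse} \\
\max\{\beta_U, \beta_V\} & \ \leq \ (1+\epsilon) \cdot \frac{r}{n} ,
\label{eq:incoherent} \\
\sep(L) & \ \geq \ \frac{n}{r^\epsilon} . \label{eq:separated}
\end{align}
Suppose a randomized polynomial-time algorithm, given $Y$ and $r$, finds with
probability at least $1/2$ a matrix that differs from $L$ by less than $1$ in
every entry.
Then $\NP = \RP$.
\end{theorem}

These instances have $\tau \leq (1+\epsilon)^2/2$, and their leverage scores
are within a factor $1+\epsilon$ of the smallest possible maximum.
By~\eqref{eq:hkz}, they also satisfy the identifiability condition
of~\citeauthor{HKZ10}, with a value close to $3/4$.
Some strengthening of that condition is therefore necessary for every
efficient method.

\begin{remark} \label{remark:eth}
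Suppose that for some $\delta > 0$, satisfiability of formulas of length
$\ell$ has no randomized algorithm running in time $2^{O(\ell^\delta)}$.
Then no polynomial-time algorithm exists even when~\eqref{eq:separated} is
strengthened to $\sep(L) \geq n/(\log_2 r)^{c}$, for a constant $c$ depending
on $\delta$.
\end{remark}

The construction also shows that the optimal value of~\eqref{eq:ideal} is hard
to estimate.

\begin{theorem} \label{theorem:gap}
Fix $\epsilon \in (0,1/10]$.
Unless $\NP = \RP$, no randomized polynomial-time algorithm can distinguish
the following two cases, given $Y \in \Q^{n \times n}$ and $r$.
\begin{enumerate}
\item Changing only the diagonal of $Y$ gives a matrix of rank $r$.
\item Every matrix of rank at most $r + n^{1-\epsilon}$ differs from $Y$ in at
least $n^{2-\epsilon}$ entries.
\end{enumerate}
\end{theorem}

Thus rigidity, or equivalently the optimal error in $\ell_0$ low-rank
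approximation, is hard to approximate within $n^{1-\epsilon}$.
For~\eqref{eq:ideal}, it is hard to distinguish value at most $1$ from value
at least $n^{1-\epsilon}$.
This last exponent is optimal, because the value never exceeds $n$.

We note three limits of these results.
Separation is a notion of exact uniqueness, and we do not claim that the hard
instances are stably identifiable under dense noise.
We do not know whether~\eqref{eq:separated} can be improved to
$\sep(L) = \Omega(n)$.
Finally, the results leave room for better algorithms under assumptions of
other kinds, such as randomness of $L$ or of the support of $S$.

\subsection{Examples}

\subsubsection{Matrices of given coherence}

Let $m = n$, let $\beta_U = \beta_V = \mu r/n$, and let the fraction of
outliers in each row and column be at most $p$.
Theorem~\ref{theorem:recovery} applies when $p < 1/(4\mu r)$.
Theorem~\ref{theorem:hard} gives the converse for $\mu$ near $1$.

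For any larger constant $\mu$, pad the hard instances with zero rows and
columns.
This preserves $\tau$, and it does not decrease the separation.
Indeed, a competitor that agrees with $L$ on the original block must contain,
in some new row or column, a non-zero vector of the row or column space of
$L$.
Such a vector has at least $\sep(L)$ non-zero entries, since it can be added
to a row or column of $L$ without raising the rank.

\subsubsection{Missing entries}

Suppose a set containing the outliers is known, and let $m_0$ and $n_0$ bound
its column and row counts.
This is matrix completion with a deterministic pattern.
The threshold then moves from $\tau = 1/2$ to $\tau = 1$.
For recovery, fix $W$ to be the indicator of the known set, which removes the
factor $2$ from the proof in Section~\ref{section:convex}.
For hardness, erase the diagonal blocks of the matrix $Y$
in~\eqref{eq:instance}.

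\section{Technical preliminaries} \label{section:prelim}

\subsection{Norms and leverage scores}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $J_h$ for the
$h \times h$ all-ones matrix.
Transposes of complex matrices are taken without conjugation.

For a real matrix $X$, let $\lev(X)$ be the largest leverage score of its row
and column spaces.
Then $\lev(X \otimes I) = \lev(X)$ and $\lev(X \otimes J_h) = \lev(X)/h$.
The $i$th leverage score of the row space is $\dist(e_i, \ker X)^2$.
It is at most $1/k$ if column $i$ is zero or is one of $k$ equal columns.
For any subspace $\K$ and matrix $T$,
\begin{equation} \label{eq:perturb}
\dist(e_i, T\K) \ \leq \ \dist(e_i, \K) + \|T - I\| ,
\end{equation}
as one sees by applying $T$ to the projection of $e_i$ onto $\K$.

\subsection{Varieties and randomized reductions}

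A complex point is \emph{generic} if its coordinates are algebraically
independent over $\Q$.
Almost every point is generic.
We use the following standard facts.
The degree of a variety means the sum of the degrees of its irreducible
components.
\begin{enumerate}
\item[(F1)] If a variety is defined over a field $\mathbb{F} \subseteq \C$ and
contains a point of transcendence degree $k$ over $\mathbb{F}$, then its
dimension is at least $k$.

\item[(F2)] If a projection of a variety is Zariski dense, then it contains a
non-empty Zariski open set (Chevalley's theorem), and hence a generic point.

\item[(F3)] A variety defined by $k$ equations of degree at most $3$ has
degree at most $3^k$.
Passing to the closure of a projection does not increase the degree.
A proper subvariety of affine space lies in a hypersurface of no larger
degree~\citep{H83}.

\item[(F4)] A non-zero polynomial of degree $k$ vanishes with probability at
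most $k/s$ when each variable is drawn independently and uniformly from a set
of size $s$ (the Schwartz--Zippel lemma).

\item[(F5)] If a randomized polynomial-time algorithm finds, with constant
probability, the satisfying assignment of every formula that has exactly one,
then $\NP = \RP$.
This follows from a randomized polynomial-time reduction from
satisfiability~\citep{VV86}.
\end{enumerate}

\subsection{Some lemmas}

\begin{lemma} \label{lemma:tangent}
Let $F(\theta)$ be a matrix that is analytic near $\theta = 0$, with
$\rank F(\theta) \leq \rank F(0)$.
If $p^\top F(0) = 0$ and $F(0) q = 0$, then $p^\top F'(0) q = 0$.
\end{lemma}
\begin{proof}
Choose $A$ and $B$ so that $A^\top F(0) B$ is the identity of order
$\rank F(0)$.
The determinant of $[A, p]^\top F(\theta) [B, q]$ is identically zero, and it
equals $\theta \, p^\top F'(0) q + O(\theta^2)$.
\end{proof}

The next lemma says that a few matrix-vector products determine a member of a
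small space of matrices.

\begin{lemma} \label{lemma:vectors}
Let $\N$ be a linear space of complex matrices of dimension $s$.
There are vectors $u_1, \dots, u_a$ and $v_1, \dots, v_b$, with
$a + b \leq 2\sqrt{s}$, such that the only $Z \in \N$ with all
$u_i^\top Z = 0$ and all $Z v_j = 0$ is $Z = 0$.
\end{lemma}
\begin{proof}
We use induction on $s$; the case $s = 0$ is trivial.
Order the positions by row and then by column, and take a basis of $\N$ whose
first non-zero positions are distinct.
If at least $\sqrt s$ of these positions lie in one row $i$, then the map
$Z \mapsto e_i^\top Z$ has rank at least $\sqrt s$ on $\N$.

Otherwise the positions occupy at least $\sqrt s$ rows.
Pick one basis element for each such row, and a vector $v$ whose product with
the first non-zero row of each picked element is non-zero.
The resulting vectors $Zv$ have distinct first non-zero coordinates, so
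$Z \mapsto Zv$ has rank at least $\sqrt s$.

In both cases one vector reduces the dimension to at most
$s - \sqrt s \leq (\sqrt s - 1/2)^2$.
By induction, $2\sqrt s - 1$ further vectors suffice.
\end{proof}

Finally, repeating rows and columns preserves the relative separation up to a
constant.

\begin{lemma} \label{lemma:repeat}
Let $L \in \R^{D \times D}$ have $\sep(L) > t$, where $2^{t/2} > 2D$.
Then $\sep(L \otimes J_h) > ht/12$ for every $h \geq 1$.
\end{lemma}
\begin{proof}
Suppose $\rank(L \otimes J_h + \Delta) \leq \rank(L)$, where $\Delta \neq 0$
and $\lin{\Delta} \leq ht/12$.
Keep the row and column of one non-zero entry of $\Delta$.
From each other group of $h$ repeated rows or columns, keep one at random,
independently.

Condition on the kept rows.
In each of them, the number of non-zero entries of $\Delta$ in the randomly
kept columns is a sum of independent indicators with mean at most $t/12$.
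By the Chernoff bound, it reaches $t/2$ with probability at most $2^{-t/2}$.
The same holds for columns.
So some choice gives a submatrix $\Delta' \neq 0$ with
$\lin{\Delta'} \leq 1 + t/2 \leq t$ and $\rank(L + \Delta') \leq \rank(L)$.
This contradicts $\sep(L) > t$.
\end{proof}

\section{Rank and sparsity under random conjugation} \label{section:conj}

In this section we fix $M \in \Q^{d \times d}$ and an integer $N$, and put
$D := dN$.
The indices $1, \dots, D$ are divided into $d$ consecutive blocks of size $N$.
Let $\G$ be the space of complex block diagonal matrices
$G = \diag(G_1, \dots, G_d)$, which we identify with $\C^{dN^2}$.
For invertible $G \in \G$, define
\[ M^G \ := \ G (M \otimes I_N) G^{-1} . \]
Block $(a,b)$ of $M^G$ is $M_{ab} G_a G_b^{-1}$.
Therefore
\begin{equation} \label{eq:commute}
\rank(M^G) = N \rank(M)
\qquad \text{and} \qquad
(M + \diag z)^G = M^G + (\diag z) \otimes I_N .
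\end{equation}
The following theorem converts statements about diagonal changes to $M$ into
statements about all changes to $M^G$ that are not too dense.

\begin{theorem} \label{theorem:conj}
Fix an integer $r_0 < d$.
There is a non-zero polynomial $\Phi$ on $\G$, of degree at most $2^{7D^2}$,
such that the following hold for every invertible $G$ with $\Phi(G) \neq 0$.
\begin{enumerate}
\item[(a)] Suppose $\rank(M + \diag z) > r_0$ for all $z \in \C^d$.
Then every complex matrix of rank at most $(r_0 + 1/2) N$ differs from $M^G$
in at least $N^2/(64 d^2)$ entries.

\item[(b)] Suppose $\rank(M) = r_0$ and $\rank(M + \diag z) > r_0$ for all
$z \in \C^d \setminus \{0\}$.
Then every complex $\Delta \neq 0$ with $\rank(M^G + \Delta) \leq r_0 N$ has
$\lin{\Delta} > N/(64 d^5)$.
\end{enumerate}
\end{theorem}

The difficulty is that the perturbation may depend on $G$.
We first remove this dependence at a small cost in rank.
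We then analyze a fixed perturbation by differentiating in $G$.
These two steps prove (a), and they reduce (b) to perturbations of low rank.

\subsection{Perturbations that depend on the conjugation}

\begin{lemma} \label{lemma:decouple}
Let $G \in \G$ be generic, and let $\Delta \in \C^{D \times D}$ have at most
$s$ non-zero entries.
Then for every invertible $H \in \G$,
\[ \rank(M^H + \Delta) \ \leq \ \rank(M^G + \Delta) + 4 d \sqrt{s} . \]
\end{lemma}
\begin{proof}
Define the linear map $\Psi(H) := H (M \otimes I_N) + \Delta H$ on $\G$.
For invertible $H$ we have $\Psi(H) = (M^H + \Delta) H$.
Let $R := \rank \Psi(G)$, and consider the variety
\[ \V \ := \ \{ H \in \G : \rank \Psi(H) \leq R \} . \]
It is defined over the field generated by the entries of $\Delta$.
That field has transcendence degree at most $s$ over $\Q$, so $G$ has
transcendence degree at least $dN^2 - s$ over it.
By (F1), $\V$ has codimension at most $s$.

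Take a smooth point $H_0$ of a component of largest dimension.
Let $\N \subseteq \G$ be the annihilator of the tangent space at $H_0$ under
the pairing $\tr(Z^\top T)$.
Then $\dim \N \leq s$.
Take the vectors that Lemma~\ref{lemma:vectors} provides for $\N$, and let
$\T \subseteq \G$ consist of the block diagonal parts of the matrices
\[ \sum_i u_i x_i^\top + \sum_j y_j v_j^\top , \qquad x_i, y_j \in \C^D . \]
Each block of a member of $\T$ has rank at most $2\sqrt s$, so the member has
rank at most $2d\sqrt s$.
A matrix $Z \in \G$ annihilates $\T$ exactly when all $u_i^\top Z$ and $Z v_j$
vanish.
No non-zero element of $\N$ does so.
Hence $\T$ and the tangent space together span $\G$.

The addition map from the component times $\T$ to $\G$ is thus a submersion at
$(H_0, 0)$, and $\V + \T$ contains a non-empty open set.
For $H \in \V$ and $T \in \T$,
\[ \rank \Psi(H + T) \ \leq \ R + 2 \rank(T) \ \leq \ R + 4d\sqrt s . \]
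All larger minors of $\Psi$ vanish on an open set, so they vanish on $\G$.
\end{proof}

\subsection{Fixed perturbations}

For $\Lambda \subseteq [d]$, a subscript $\Lambda$ selects the columns in
$\Lambda$ of a $d \times d$ matrix, or the blocks of columns in $\Lambda$ of a
$D \times D$ matrix.
Given $\Delta$, call an invertible $H \in \G$ \emph{regular} if it maximizes
$\rank (M^H + \Delta)_\Lambda$ for every $\Lambda$.
The regular matrices form a finite intersection of non-empty Zariski open
sets, so they are dense in $\G$.

\begin{lemma} \label{lemma:fixed}
Fix any $\Delta \in \C^{D \times D}$, let $H$ be regular, and put
$F := M^H + \Delta$.
There are $\Lambda \subseteq [d]$ and numbers $z_a \in \C$, $a \in \Lambda$,
such that for every choice of the remaining coordinates of $z$,
\begin{enumerate}
\item $p^\top F_\Lambda = 0$ implies
$p^\top \bigl( (M + \diag z)^H \bigr)_\Lambda = 0$, and
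\item $N \rank(M + \diag z) \leq \rank(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of blocks on which some vector of $\ker F$ is
non-zero.
The kernel of $F_\Lambda$ is then identified with $\ker F$, so
\begin{equation} \label{eq:drop}
\rank(F_\Lambda) \ = \ \rank(F) - N (d - |\Lambda|) .
\end{equation}
For each $a \in \Lambda$, fix $q \in \ker F$ and an index $j$ in block $a$
with $q_j \neq 0$, and set
\[ z_a \ := \ - (M^H q)_j / q_j . \]
Let $i$ be any index in block $a$, and put $\xi := e_i e_j^\top \in \G$.
The derivative of $M^{(I + \theta\xi) H}$ at $\theta = 0$ is
$\xi M^H - M^H \xi$.
Since $H$ is regular, Lemma~\ref{lemma:tangent} applies to
$(M^{(I + \theta\xi) H} + \Delta)_\Lambda$.
So for every $p$ with $p^\top F_\Lambda = 0$,
\[
0 \ = \ p^\top (\xi M^H - M^H \xi) q
\ = \ p_i (M^H q)_j - (p^\top M^H)_i \, q_j
\ = \ - q_j \bigl( (p^\top M^H)_i + z_a p_i \bigr) .
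\]
The number $z_a$ depends on neither $i$ nor $p$.
With~\eqref{eq:commute}, this proves the first claim.

The first claim gives $N \rank (M + \diag z)_\Lambda \leq \rank(F_\Lambda)$.
Restoring the other columns of $M + \diag z$ raises its rank by at most
$d - |\Lambda|$.
The second claim now follows from~\eqref{eq:drop}.
\end{proof}

The hypothesis of Theorem~\ref{theorem:conj}(b) has the following consequence:
\begin{equation} \label{eq:check}
\text{for each $a \in [d]$ there is $w \in \Q^d$ with $w^\top M = 0$ and
$w_a \neq 0$.}
\end{equation}
Otherwise, adding $e_a e_a^\top$ to $M$ would keep every vector of the left
kernel, and the rank would not increase.

\begin{lemma} \label{lemma:lowrank}
Assume the hypothesis of Theorem~\ref{theorem:conj}(b), and let
$0 \leq \sigma < N$.
If $\rank(M^H + \Delta) \leq r_0 N + \sigma$ for all invertible $H \in \G$,
then $\rank(\Delta) \leq d\sigma$.
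\end{lemma}
\begin{proof}
Let $H$ be regular, and apply Lemma~\ref{lemma:fixed}.
Its second claim gives $\rank(M + \diag z) \leq r_0$, so $z = 0$.
The coordinates outside $\Lambda$ were arbitrary, so $\Lambda = [d]$.
By the first claim, the left kernel of $M^H + \Delta$ lies in that of $M^H$,
where its codimension is at most $\sigma$.
Hence $p \mapsto p^\top \Delta$ has rank at most $\sigma$ on the left kernel
of $M^H$.

Fix $a$, and take $w$ from~\eqref{eq:check}.
The rows of $(w^\top \otimes I_N) H^{-1}$ lie in the left kernel of $M^H$, so
\[ \rank\bigl( (w^\top \otimes I_N) \, T \Delta \bigr) \ \leq \ \sigma \]
holds for $T = H^{-1}$.
These $T$ are dense in $\G$, so it holds for all $T \in \G$.
Taking $T$ to be the projection onto block $a$ shows that the rows of $\Delta$
in that block have rank at most $\sigma$.
Now sum over $a$.
\end{proof}

\subsection{Perturbations of low rank}

A matrix that is both sparse and of low rank has very few parameters.
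This allows a finer count.

\begin{lemma} \label{lemma:local}
Assume the hypothesis of Theorem~\ref{theorem:conj}(b), and let $G$ be
generic.
If $1 \leq \rank(\Delta) \leq N/2$ and $\lin{\Delta} < N/(4d)$, then
$\rank(M^G + \Delta) > r_0 N$.
\end{lemma}
\begin{proof}
Put $L := M^G$, $r := r_0 N$, $k := \rank(\Delta)$, and $t := \lin{\Delta}$.
Let $k_1$ and $k_2$ be the dimensions of $\range(L) \cap \range(\Delta)$ and
$\range(L^\top) \cap \range(\Delta^\top)$.
Concatenating rank factorizations of $L$ and $\Delta$ writes $L + \Delta$ as a
product with inner dimension $r + k$, whose factors have ranks $r + k - k_1$
and $r + k - k_2$.
By Sylvester's inequality,
\[ \rank(L + \Delta) \ \geq \ r + k - k_1 - k_2 . \]
It suffices to show that $k_1, k_2 < k/2$.
Transposition replaces $M$ by $M^\top$ and $G$ by $(G^{-1})^\top$, which
preserves the hypotheses.
So we need only treat $k_1$.

Suppose $k_1 \geq k/2$.
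Then for some block $a$, the projection of $\range(L) \cap \range(\Delta)$
onto that block has dimension $k' \geq k/(2d)$.
Choose $Z \in \C^{D \times k'}$ with columns in the intersection, such that
its $a$th block $Z_a$ has rank $k'$.
The columns of $Z$ are combinations of $k$ columns of $\Delta$.
So the entries of $Z$ have transcendence degree at most $kt + kk'$.

With $w$ as in~\eqref{eq:check}, the inclusion
$\range(Z) \subseteq \range(L)$ gives
\[ w_a G_a^{-1} Z_a \ = \ - \sum_{b \neq a} w_b G_b^{-1} Z_b . \]
Since $Z_a$ has an invertible $k' \times k'$ submatrix, this expresses $k'$
columns of $G_a^{-1}$ as rational functions of $Z$ and the other entries of
$G^{-1}$.
But $G^{-1}$ is a generic point of $\G$, since its entries generate the same
field as those of $G$.
Therefore $N k' \leq kt + kk'$.
It follows that $N \leq 2dt + k < N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:conj}]
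We first prove both conclusions for generic $G$.
For (a), let $\Delta$ have fewer than $N^2/(64d^2)$ non-zero entries, and let
$H$ be regular for $\Delta$.
By Lemmas~\ref{lemma:fixed} and~\ref{lemma:decouple},
\[ (r_0 + 1) N \ \leq \ \rank(M^H + \Delta) \ < \ \rank(M^G + \Delta) + N/2 . \]

For (b), suppose $\lin{\Delta} \leq N/(64d^5)$ and
$\rank(M^G + \Delta) \leq r_0 N$.
Then $\Delta$ has at most $N^2/(64d^4)$ non-zero entries.
By Lemma~\ref{lemma:decouple}, we may apply Lemma~\ref{lemma:lowrank} with
$\sigma = N/(2d)$, and so $\rank(\Delta) \leq N/2$.
Lemma~\ref{lemma:local} now forces $\Delta = 0$.

It remains to bound the degree.
At most one of the two hypotheses holds; let $R$ be the integer part of the
rank bound in its conclusion.
Fix a support $\Omega$ that is too sparse for that conclusion.
Consider the equations
\[
GH = I, \qquad
\bigl( G (M \otimes I_N) H - A B^\top \bigr)_{ij} = 0
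\quad \text{for } (i,j) \notin \Omega
\]
in $G, H \in \G$ and $A, B \in \C^{D \times R}$.
In case (b), also fix a position $(i,j)$, and add a variable $y$ and the
equation $y \, (G (M \otimes I_N) H - AB^\top)_{ij} = 1$.
Every invertible $G$ that violates the conclusion lies in the projection of
one of these varieties, of which there are at most $D^2 2^{D^2}$.

No such projection contains a generic point, so by (F2) none is dense.
Each variety is defined by at most $2D^2 + 1$ equations of degree at most $3$.
By (F3), the union of the projections lies in a hypersurface of degree at most
$D^2 2^{D^2} 3^{2D^2+1} \leq 2^{7D^2}$.
\end{proof}

\section{Analysis of the hard instances} \label{section:hard}

We now construct the small matrix $M$.
Boolean variables are represented by the blocks
$\left[\begin{smallmatrix} x & 1 \\ 1 & x \end{smallmatrix}\right]$ with
$x = \pm 1$.
Both choices have rank one and leverage scores exactly $1/2$.
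To reach the sharp threshold, we must impose the constraints of a formula
while barely changing these scores.

\begin{lemma} \label{lemma:encode}
Fix an integer $k \geq 3$.
From a Boolean formula one can compute, in polynomial time, a matrix
$M \in \Q^{d \times d}$ with zero diagonal and $\|M\| \leq 1 + 1/k$, and an
integer $r_0$ with $d/2 \leq r_0 < d$, such that the following hold.
\begin{enumerate}
\item The vectors $z \in \C^d$ with $\rank(M + \diag z) \leq r_0$ are in
bijection with the satisfying assignments.
Each lies in $\{\pm 1\}^d$, and lists its assignment in a fixed set of
coordinates.

\item Each such $z$ has $\rank(M + \diag z) = r_0$ and
$\sqrt{\lev(M + \diag z)} \leq \sqrt{1/2 + 1/(2k)} + 1/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Linear equations.}
Write the formula as a circuit of NAND gates.
For $0/1$ values, a gate with inputs $y_1, y_2$ has output $y_3$ exactly when
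$y_1 + y_2 + 2y_3 - y_4 = 2$ for some $y_4 \in \{0,1\}$, and this $y_4$ is
unique.
Impose these equations, and set the output of the circuit to $1$.
The system has rational solutions, since each gate has its own $y_4$.
Change from $0/1$ to $\pm 1$ values, and add a coordinate $x_0$ with the
equation $x_0 = 1$.
The satisfying assignments then correspond bijectively to the sign vectors
$x = (x_0, \dots, x_\nu)$ in an affine space
\[ c + \spn\{ f_1, \dots, f_s \} . \]
Here $c$ and the $f_j$ are rational, and the $f_j$ are independent and vanish
in coordinate $0$.

\emph{A constraint matrix.}
Let $\A := \{0, \dots, \nu\} \times [k]$.
For a vector $x$ as above, let $\hat x \in \C^\A$ repeat each coordinate $k$
times.
We define a matrix $C(u,v)$ with a variable $u_a$ for each row $a \in \A$ and
a variable $v_b$ for each column $b \in \B$.
The columns are of three types:
\[
\begin{array}{lll}
\text{(i)} & \hat f_j + (v_b - 1) \, e_{(0,l)} ,
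& \text{one for each } j \in [s], \ l \in [k] ; \\[2pt]
\text{(ii)} & u - \hat c + (v_b - 1) \, e_{(0,l)} ,
& \text{one for each } l \in [k] ; \\[2pt]
\text{(iii)} & (u_{(i,1)} - v_b) \, e_{(i,1)} + (u_{(i,2)} v_b - 1) \, e_{(i,2)} ,
& \text{one for each } i \in [\nu] .
\end{array}
\]
Entry $(a,b)$ is a rational combination of $1$, $u_a$, $v_b$, and $u_a v_b$.
So it equals $(1, -u_a) B_{ab} (1, -v_b)^\top$ for a constant
$2 \times 2$ matrix $B_{ab}$.
Let $B$ be the matrix with these blocks, and choose a rational $\eta > 0$ with
$\eta \|B\| \leq 1/k$.

\emph{The matrix $M$.}
Put $d := 2(|\A| + |\B|)$ and $r_0 := d/2 + s$, and define $M$ by
\[
M + \diag z \ = \
\begin{bmatrix} M_\A & \eta B \\ 0 & M_\B \end{bmatrix} ,
\qquad
M_\A = \bigoplus_{a \in \A} \begin{bmatrix} u_a & 1 \\ 1 & u_a' \end{bmatrix} ,
\qquad
M_\B = \bigoplus_{b \in \B} \begin{bmatrix} v_b & 1 \\ 1 & v_b' \end{bmatrix} ,
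\]
where $u_a, u_a', v_b, v_b'$ name the coordinates of $z$.
Block $a$ is singular exactly when $u_a u_a' = 1$.
Its left and right kernels are then spanned by $(1, -u_a)$.
The same holds for block $b$.

Suppose $g$ of the $2 \times 2$ diagonal blocks are non-singular.
Let $C'$ be $C(u,v)$ with the corresponding $g$ rows and columns deleted.
A vector $y \in \ker M_\B$ extends to a kernel vector of $M + \diag z$ exactly
when the left kernel of $M_\A$ annihilates $By$.
So the kernel has dimension $d/2 - g - \rank(C')$, that is,
\begin{equation} \label{eq:rank}
\rank(M + \diag z) \ = \ d/2 + g + \rank(C') .
\end{equation}

\emph{Proof of the first claim.}
Call the rows $(i,l)$ with $i \geq 1$ the main rows.
On these rows, the columns of type (i) form a fixed matrix of rank $s$ with
every row and column repeated $k$ times.
Hence $\rank(C') \geq s - g/k$.
By~\eqref{eq:rank}, the rank of $M + \diag z$ is always at least $r_0$, with
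equality exactly when $g = 0$ and $\rank C(u,v) = s$.

Suppose equality holds.
Then a vector in the column space of $C(u,v)$ is determined by its main rows.
The $k$ columns of type (i) with a given $j$ agree on the main rows, so they
are equal, which forces $v_b = 1$ for each of them.
The same argument applies to type (ii).
The column space is therefore $\spn\{\hat f_1, \dots, \hat f_s\}$, and type
(ii) gives $u = \hat x$ for some $x$ in the affine space.

A column of type (iii) vanishes on the third copy of every coordinate.
Since it lies in the column space, it is zero.
Thus $v_b = x_i$ and $x_i^2 = 1$.
Finally, $u_a' = 1/u_a$ and $v_b' = 1/v_b$.
So $z$ is a sign vector determined by a satisfying assignment.
Conversely, for any satisfying assignment these values give $g = 0$ and
$\rank C(u,v) = s$.

\emph{Proof of the second claim.}
Only the leverage bound remains.
Let $z$ be as above, and put $C := C(u,v)$.
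Let $K_\A$ and $K_\B$ be block diagonal with blocks $(1, -u_a)^\top/\sqrt2$
and $(1, -v_b)^\top/\sqrt2$.
They have orthonormal columns.
The kernel of $M + \diag z$ is $T\K$, where
\[
\K := \range(K_\A) \oplus K_\B (\ker C) , \qquad
T := \begin{bmatrix} I & -\eta M_\A^{+} B \\ 0 & I \end{bmatrix} ,
\]
and $M_\A^+$ is the pseudoinverse.
The non-zero eigenvalues of $M_\A$ are $\pm 2$, so $\|T - I\| \leq 1/k$.

Every column of $C$ is zero or one of $k$ equal columns.
So the projection onto $\ker C$ has diagonal entries at least $1 - 1/k$, and
the projection onto $\K$ has diagonal entries at least $(1 - 1/k)/2$.
Thus $\dist(e_i, \K)^2 \leq 1/2 + 1/(2k)$ for all $i$,
and~\eqref{eq:perturb} gives the bound for the row space.
Every row of $C$ is also one of $k$ equal rows.
So the same argument applied to the transpose gives the bound for the column
space.
\end{proof}

Both hardness theorems use the following choices.
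Let $k := \lceil 12/\epsilon \rceil$, and apply Lemma~\ref{lemma:encode} to a
formula.
By padding the formula with forced variables, we may assume $d \geq 768$.
Put $N := d^{\lceil 7/\epsilon \rceil}$ and $D := dN$.
Draw each entry in the diagonal blocks of $G - I$ independently and uniformly
from $2^{8D^2}$ equally spaced rationals in $[0, 1/(2kN)]$.
Then
\begin{equation} \label{eq:near}
\|G - I\| \leq 1/k \qquad \text{and} \qquad \|G^{-1} - I\| \leq 1/k ,
\end{equation}
and $M^G$ is computable in polynomial time.
By (F4), any one polynomial $\Phi$ from Theorem~\ref{theorem:conj} vanishes at
$G$ with probability at most $2^{-D^2}$.
The reduction does not need to know $\Phi$.

\begin{proof}[Proof of Theorem~\ref{theorem:gap}]
Take $Y := M^G$, $n := D$, and $r := r_0 N$.
If the formula is satisfiable, then the first case holds
by~\eqref{eq:commute}.
If it is not, then Theorem~\ref{theorem:conj}(a) applies with probability at
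least $1 - 2^{-D^2}$.
Since $n^\epsilon \geq d^7$, we have $N/2 = n/(2d) \geq n^{1-\epsilon}$ and
$N^2/(64d^2) = n^2/(64d^4) \geq n^{2-\epsilon}$.
So the second case holds.
An algorithm distinguishing the cases would give $\NP \subseteq \mathsf{BPP}$,
which implies $\NP = \RP$ by self-reducibility.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:hard}]
By (F5), we may assume that the formula has exactly one satisfying assignment.
Let $z$ be the corresponding sign vector, and put $L_0 := (M + \diag z)^G$.
Its rank is $r := r_0 N \geq D/2$.
The right and left kernels of $L_0$ are the images of those of
$(M + \diag z) \otimes I_N$ under $G$ and $(G^{-1})^\top$.
By Lemma~\ref{lemma:encode}, \eqref{eq:perturb}, and~\eqref{eq:near},
\[
\lev(L_0) \ \leq \ \Bigl( \sqrt{\tfrac12 + \tfrac1{2k}} + \tfrac2k \Bigr)^2
\ \leq \ \frac12 + \frac6k \ \leq \ \frac{1+\epsilon}{2} .
\]
Leverage scores sum to the rank, so also $r \leq (1+\epsilon) D/2$.

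Let $h := 2D^{\lceil 1/\epsilon \rceil}$ and $n := Dh$, so that
$r \leq n^\epsilon$.
Let $R_h$ be the $h \times h$ matrix with entries $(-1)^{i+j}$, and define
\begin{equation} \label{eq:instance}
Y \ := \ M^G \otimes J_h + I_D \otimes R_h ,
\qquad
L \ := \ L_0 \otimes J_h .
\end{equation}
The matrix $Y$ is computable without knowing $z$.
The entries of $Y$ and $L$ lie in $[-2,2]$, because $M^G$ has zero diagonal
and $\|M^G\| \leq (1 + 1/k)^3 \leq 2$.

By~\eqref{eq:commute}, $S := Y - L$ is block diagonal, and each block is
$R_h - J_h$ or $R_h + J_h$.
In either case, exactly half of the entries in each row and column of the
block are non-zero.
Therefore
\[
\lin{S} = \frac h2 = \frac{n}{2D} \leq (1+\epsilon) \frac{n}{4r}
\qquad \text{and} \qquad
\lev(L) \leq \frac{1+\epsilon}{2h} = (1+\epsilon) \frac{D}{2n}
\leq (1+\epsilon) \frac rn .
\]
This proves~\eqref{eq:sparse} and~\eqref{eq:incoherent}.

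Since $z$ is unique, $M + \diag z$ satisfies the hypothesis of
Theorem~\ref{theorem:conj}(b).
So with probability at least $1 - 2^{-D^2}$, we have
$\sep(L_0) > t := N/(64d^5)$.
Here $t \geq \sqrt N$, and hence $2^{t/2} > 2D$.
Lemma~\ref{lemma:repeat} gives
\begin{equation} \label{eq:final}
\sep(L) \ > \ \frac{ht}{12} \ = \ \frac{n}{768 d^6} .
\end{equation}
As $r^\epsilon \geq N^\epsilon \geq d^7 \geq 768 d^6$, this
proves~\eqref{eq:separated}.

The diagonal of $L$ consists of repetitions of the coordinates of $z$.
An estimate with entrywise error less than $1$ reveals their signs, and hence
the satisfying assignment.
\end{proof}

For Remark~\ref{remark:eth}, note that the reduction in (F5) and
Lemma~\ref{lemma:encode} give $d \leq \ell^{c_0}$ for a constant $c_0$.
Take $N := 2^{\lceil d^{\delta/c_0} \rceil}$ instead.
The instance then has size $2^{O(\ell^\delta)}$, and for large $d$ the
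bound~\eqref{eq:final} is at least $n/(\log_2 r)^{7c_0/\delta}$.

\section{Analysis of the convex formulation} \label{section:convex}

\begin{proof}[Proof of Theorem~\ref{theorem:recovery}]
The program~\eqref{eq:sdp} is feasible: evaluate each polynomial at $X = L$
and $P = UU^\top$, with $W$ the indicator of $\supp(S)$.

Let $\E$ be any feasible functional.
Put $\Delta := X - L$ and $Q := VV^\top$.
Since $L(I - Q) = 0$, we have the polynomial identity
\[ (I - P) \Delta (I - Q) \ = \ (X - PX)(I - Q) . \]
The constraint $PX = X$ therefore gives
$\E \|\Delta(I-Q)\|_F^2 = \E \|P\Delta(I-Q)\|_F^2$.
As $Q$ is a constant orthogonal projection,
\begin{equation} \label{eq:split}
\E \|\Delta\|_F^2
\ = \ \E \|\Delta Q\|_F^2 + \E \|P \Delta\|_F^2 - \E \|P \Delta Q\|_F^2
\ \leq \ \E \|\Delta Q\|_F^2 + \E \|P \Delta\|_F^2 .
\end{equation}

Let $\Gamma_{ij} := 1$ for $(i,j) \in \supp(S)$, and $\Gamma_{ij} := W_{ij}$
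otherwise.
Outside $\supp(S)$ we have $Y_{ij} = L_{ij}$.
So $(1 - \Gamma_{ij}) \Delta_{ij}$ is either zero or the left side of an
equation in~\eqref{eq:system}.
Fix a column $j$, and let $y_i := \Delta_{ij} P e_i$, a vector of quadratic
polynomials.
Then
\begin{align*}
\E \|P \Delta e_j\|^2
\ = \ \E \Bigl\| \sum_i \Gamma_{ij} y_i \Bigr\|^2
& \ \leq \ \E \Bigl[ \Bigl( \sum_i \Gamma_{ij}^2 \Bigr)
\Bigl( \sum_i \|y_i\|^2 \Bigr) \Bigr] \\
& \ \leq \ 2 m_0 \, \E \sum_i \|y_i\|^2
\ \leq \ 2 m_0 \beta_U \, \E \|\Delta e_j\|^2 .
\end{align*}
In the first inequality, the difference of the two polynomials is
$\sum_{i < i'} \|\Gamma_{ij} y_{i'} - \Gamma_{i'j} y_i\|^2$, a sum of squares
of cubics.
For the second, $m_0 + \sum_i W_{ij}^2 - \sum_i \Gamma_{ij}^2$ is a sum of
squares of degree at most two, and we use $W_{ij}^2 = W_{ij}$ and
$\sum_i W_{ij} \leq m_0$.
The third uses $\|y_i\|^2 = \Delta_{ij}^2 (P^2)_{ii}$, together with $P^2 = P$
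and $P_{ii} \leq \beta_U$.
All polynomials involved have degree at most six.

The same argument applies to row $i$, with the vectors $\Delta_{ij} Q e_j$ and
the bound $\|Q e_j\|^2 \leq \beta_V$.
It gives
$\E \|e_i^\top \Delta Q\|^2 \leq 2 n_0 \beta_V \, \E \|e_i^\top \Delta\|^2$.
Summing over rows and columns and substituting in~\eqref{eq:split} yields
\[ (1 - 2\tau) \, \E \|\Delta\|_F^2 \ \leq \ 0 . \]
Since $(\E \Delta_{ij})^2 \leq \E(\Delta_{ij}^2)$, we conclude that
$\E(X) = L$.

For the running time, bound the value of $\E$ on every monomial by $b^6 + 1$
in absolute value.
In the monomial basis, allow an error $\delta'$ in each linear equation, and
allow each semidefinite constraint to have eigenvalues as low as $-\delta'$.
The relaxed region contains a ball of radius
$\delta'/\operatorname{poly}(m,n,b)$ around the functional in the first
paragraph.
So the ellipsoid method finds a point in it in time polynomial in the input
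length and $\log(1/\delta')$~\citep{GLS88}.
The argument above uses polynomially many squares and multipliers, with
coefficients bounded by $\operatorname{poly}(m,n,b)$.
For the computed point it therefore gives
$(1 - 2\tau) \|\E(X) - L\|_F^2 \leq \operatorname{poly}(m,n,b) \, \delta'$.
It suffices to take $\delta' = (1 - 2\tau) \delta^2/\operatorname{poly}(m,n,b)$.
\end{proof}

\end{document}
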